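# Isotonic Regression at the Boundary: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Babii and Kumar on the limit distribution of isotonic regression at a point $cn^{-a}$ approaching the boundary. One argument covers all $a\in(0,1)$ under the original assumptions. It rests on a finite-sample inequality: keeping only the $L$ nearest observations on each side of a point changes the fit there by $O_P(L^{-1/2})$, uniformly over all monotone regression functions. The theorem then follows from the classical invariance principle, with no empirical process theory and no tightness argument for a maximizer. The limit law for sharp regression discontinuity designs is a consequence.

**JEL classification:** C14, C31.

## 1 Introduction

In a sharp regression discontinuity design, the causal effect is the jump of a conditional mean at a cutoff; see Hahn, Todd, and van der Klaauw (2001). When that mean is monotone, it is natural to fit an isotonic regression on each side. The cutoff is then a boundary point, where the theory of Brunk (1970) and Wright (1981) does not apply. Babii and Kumar (2019) show that the fit at the first observation is inconsistent. Following Kulikov and Lopuhaä (2006), who study monotone densities, they evaluate it at distance $cn^{-a}$ from the boundary. Their main result, Theorem 2.1, gives the limit distribution for every $a\in(0,1)$, with a random regressor and heteroskedastic errors having $2+\delta$ moments.

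The hard step in such a theorem is to show that distant observations do not matter. Babii and Kumar convert the estimator into the maximizer of an empirical process and apply the argmax theorem of Kim and Pollard (1990). This takes two functional limit theorems and a tightness lemma with three cases. For $a>1/3$ the limit has no parabolic drift to confine the maximizer. Tightness is then proved by peeling at negative arguments of the distribution function, and the other arguments are treated separately.

An older route, going back to Prakasa Rao (1969) and Wright (1981), compares the estimator with the fit from a window. Anevski and Hössjer (2006) give a general version of it. Zhao and Woodroofe (2012) use it near the boundary, with an equally spaced design, in the range corresponding to $a\le1/3$. Mallick, Sarkar, and Kuchibhotla (2023) treat interior points with random design and general drifts. All of these arguments rely on the growth of the drift. Han and Kato (2022) instead locate the optimal endpoints in the max-min formula and obtain Berry–Esseen bounds. For a regression with positive slope, their boundary result covers $a\in(0,1/3]\cup[2/3,1)$ and i.i.d. sub-exponential errors.

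In this paper we bound the difference between the full fit and the window fit directly, without asking where any optimum is attained. Extending a block of observations to the right can only increase the average of a monotone signal, and extending it to the left can only decrease it. In the max-min formula, neither extension can therefore gain more than the noise in a long average. The resulting inequality does not involve the regression function, so it applies equally whether or not the limit has a drift.

The other ingredients are known. The outline of truncating, passing to the limit, and removing the truncation belongs to the older route above. Zhang (2002) and Chatterjee, Guntuboyina, and Sen (2015) combine the max-min formula, monotonicity, and a maximal inequality to compare the fit with the *true signal*. Our contribution is to compare it in this way with the *window fit*, a step we have not seen in the literature. Conditioning on the regressors follows Bhattacharya (1974), as do Mallick, Sarkar, and Kuchibhotla (2023). The two lemmas on Brownian minorants are classical in substance, see Prakasa Rao (1969) and Groeneboom (1985), and we include their proofs.

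Section 2 states the inequality and the theorem. Section 3 treats sharp designs, and Section 4 concludes. All proofs are in the Appendix.

## 2 Isotonic regression at the boundary

### 2.1 Estimator

Let
$$Y=m(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad X\in[0,1].$$
The estimator $\hat m$ minimizes $\sum_{i=1}^n(Y_i-\phi(X_i))^2$ over non-decreasing functions $\phi$. This determines it at the observations. Between them we allow any non-decreasing interpolation.

### 2.2 Localization

It is convenient to number the observations so that the point of interest lies between indices $0$ and $1$. Let $k,q,L$ be positive integers. For a vector $(y_i)_{-k<i\le q}$, let $\hat y$ be its non-decreasing least-squares fit. Let $\hat y^L$ be the fit computed from only those coordinates with $-L<i\le L$. We allow $L$ to exceed $k$ or $q$.

**Proposition 2.1.** *Let $y_i=\mu_i+e_i$, where $(\mu_i)$ is non-decreasing and the $e_i$ are independent and centered, with variances at most $\bar\sigma^2$. Then for every $\lambda>0$,*
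$$\Pr\Big(\max_{j\in\{0,1\}}|\hat y_j-\hat y^L_j|>\lambda\Big)\le\frac{64\,\bar\sigma^2}{L\lambda^2}.$$

### 2.3 Large sample distribution

We use the hypotheses of Babii and Kumar (2019). The values $m(0)$, $m'(0)$, $f(0)$, and $\sigma^2(0)$ denote limits from the right.

**Assumption 2.1.** *The pairs $(Y_i,X_i)$ are i.i.d. copies of $(Y,X)$, and:*

- *(i) $m$ is bounded, and $\mathbb E[|\varepsilon|^{2+\delta}\mid X]\le C$ for some $\delta>0$ and $C<\infty$;*
- *(ii) $X$ has a density $f$ bounded away from zero and infinity, and $f(0)$ exists;*
- *(iii) $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ is bounded by some $\bar\sigma^2$, and $\sigma^2(0)$ exists;*
- *(iv) $m$ is continuously differentiable near zero, and $m'(0)>0$;*
- *(v) $m$ is non-decreasing.*

Write $D^L_I(z)(s)$ and $D^R_I(z)(s)$ for the left and right derivatives at $s$ of the greatest convex minorant of $z$ on an interval $I$. Let $W$ be a standard two-sided Brownian motion.

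**Theorem 2.1** (Babii and Kumar). *Let Assumption 2.1 hold and let $c>0$.*

*(i) If $a\in(0,1/3)$, then*
$$n^{1/3}\big(\hat m(cn^{-a})-m(cn^{-a})\big)\xrightarrow{d}\left|\frac{4m'(0)\sigma^2(0)}{f(0)}\right|^{1/3}\operatorname*{arg\,max}_{t\in\mathbf R}\{W_t-t^2\}.$$

*(ii) If $a\in[1/3,1)$, then*
$$n^{(1-a)/2}\big(\hat m(cn^{-a})-m(0)\big)\xrightarrow{d}D^L_{[0,\infty)}\left(\sqrt{\frac{\sigma^2(0)}{cf(0)}}\,W_t+\frac{t^2c}{2}m'(0)\mathbf 1_{a=1/3}\right)(1).$$

*For $a\in(1/3,1)$, Assumption 2.1 (iv) may be replaced by the condition that $|m(x)-m(0)|\le Cx^\gamma$ near zero for some $\gamma>(1-a)/(2a)$.*

The proof chooses an effective sample size $N$ of order $n^{2/3}$ in case (i) and $n^{1-a}$ in case (ii). On a window with $L=KN$, the invariance principle gives the limit law of the fit. By Proposition 2.1, using this window costs $O_P(K^{-1/2})$ after normalization, and we let $K\to\infty$. The value of $a$ affects only the scaling, the left end of the limiting domain, and the calculation of the drift.

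## 3 Isotonic regression discontinuity designs

Now let $X\in[-1,1]$, with the cutoff at zero. Subscripts $+$ and $-$ denote right and left limits at the cutoff. In a sharp design the parameter of interest is $\theta=m_+-m_-$. Let $\hat m_+$ and $\hat m_-$ be the isotonic fits to the observations with $X_i\ge0$ and $X_i<0$, and put
$$\hat\theta=\hat m_+(cn^{-1/3})-\hat m_-(-cn^{-1/3}).$$
Our proof of Theorem 2.1 works conditionally on the regressors, and given the regressors the two fits are independent. This yields Theorem 3.1 of Babii and Kumar (2019).

**Theorem 3.1.** *Let Assumption 2.1 hold on $[-1,1]$, with the conditions at zero imposed from each side separately. Then*
$$n^{1/3}(\hat\theta-\theta)\xrightarrow{d}D^L_{[0,\infty)}\left(\sqrt{\frac{\sigma_+^2}{cf_+}}\,W_t+\frac{t^2c}{2}m'_+\right)(1)-D^L_{(-\infty,0]}\left(\sqrt{\frac{\sigma_-^2}{cf_-}}\,W_t+\frac{t^2c}{2}m'_-\right)(-1).$$

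The two terms are independent, since they involve opposite halves of $W$.

## 4 Conclusion

Monotonicity and bounded variances suffice to make the isotonic fit at a point approximately local. Smoothness of the regression function is needed only to compute a drift on a bounded window. This is why slow and fast boundary corrections admit a common elementary proof. We have not revisited the results of Babii and Kumar on fuzzy designs or on the bootstrap.

# Appendix

## A.1 Classical results

We use the following four facts.

**(F1) Isotonic fits** (Robertson, Wright, and Dykstra, 1988, Chapter 1). The fitted values are the successive slopes of the greatest convex minorant of the polygon of cumulative sums. Also, if $\bar y(u,v]$ denotes the average of $y_i$ over $u<i\le v$, then
$$\hat y_j=\max_{-k\le u<j}\ \min_{j\le v\le q}\ \bar y(u,v].$$

**(F2) Maximal inequality** (Hájek and Rényi, 1955). For independent centered $e_1,\dots,e_q$ and weights $0<w_1\le\dots\le w_q$,
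$$\Pr\Big(\max_{i\le q}\frac{|e_1+\dots+e_i|}{w_i}>\lambda\Big)\le\frac1{\lambda^2}\sum_{i\le q}\frac{\operatorname{Var}(e_i)}{w_i^2}.$$

**(F3) Invariance principle** (Prokhorov, 1956). Fix a positive integer $K$ and let $N=N_n\to\infty$. For each $n$, let $e_{n,1},\dots,e_{n,KN}$ be independent and centered. Suppose that their absolute moments of order $2+\delta$ are uniformly bounded and that $\max_i|\operatorname{Var}(e_{n,i})-\sigma^2|\to0$. Then the polygon through the points $\big(i/N,\ N^{-1/2}\sum_{l\le i}e_{n,l}\big)$ converges in distribution to $\sigma W$ in $C[0,K]$.

(The usual statement places the nodes at the normalized cumulative variances. For $\sigma>0$ these differ from $i/N$ by $o(1)$ uniformly. For $\sigma=0$ the claim follows from (F2) with constant weights.)

**(F4) Approximation** (Billingsley, 1999, Theorem 3.2). Suppose that $T_{n,K}\xrightarrow{d}T_K$ for each $K$, that $T_K\xrightarrow{d}T$, and that $\lim_K\limsup_n\Pr(|T_n-T_{n,K}|>\lambda)=0$ for all $\lambda>0$. Then $T_n\xrightarrow{d}T$.

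We also use three almost sure properties of Brownian motion: $W_t/t\to0$ as $|t|\to\infty$; $\liminf_{t\downarrow0}W_t/t=-\infty$; and $W_t-t^2$ has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6).

## A.2 Proofs of main results

**Proof of Proposition 2.1.** Define $S_i$ for $-k\le i\le q$ by $S_0=0$ and $S_i-S_{i-1}=e_i$, and put
$$\eta=\max_i\frac{|S_i|}{|i|\vee L}.$$
If $u\le0\le v$ and $v-u\ge L$, then $v-u$ is at least $|u|\vee L$ and at least $v\vee L$. Hence
$$|\bar e(u,v]|=\frac{|S_v-S_u|}{v-u}\le2\eta.\tag{A.1}$$

Fix $j\in\{0,1\}$ and let $u,v$ range over $-k\le u<j\le v\le q$, so that $u\le0\le v$. Write $u'=u\vee(-L)$ and $v'=v\wedge L$. By (F1), $\hat y^L_j=\max_u\min_v\bar y(u',v']$. We claim that for all $u,v$,
$$\bar y(u,v']-4\eta\ \le\ \bar y(u,v]\ \le\ \bar y(u',v]+4\eta.\tag{A.2}$$
Indeed, $\bar\mu(u,v']\le\bar\mu(u,v]\le\bar\mu(u',v]$ because $\mu$ is non-decreasing. In each of the two comparisons, either the blocks coincide, or both have length at least $L$ and (A.1) applies to both.

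Restricting the range of $v$ increases the max-min, and restricting the range of $u$ decreases it. Together with (A.2), this gives
$$\hat y_j\le\max_u\min_v\bar y(u,v']\le\hat y^L_j+4\eta,\qquad \hat y_j\ge\max_u\min_v\bar y(u',v]\ge\hat y^L_j-4\eta.$$
Finally, apply (F2) on each side of zero with $w_i=i\vee L$. Since $\sum_{i\ge1}(i\vee L)^{-2}\le2/L$,
$$\Pr(4\eta>\lambda)\le2\cdot\frac{16}{\lambda^2}\cdot\frac{2\bar\sigma^2}{L}.\qquad\blacksquare$$

**Proof of Theorem 2.1.** Put $x_n=cn^{-a}$ and use the following notation.

| Case | Rate $r_n$ | Centering $m_n$ | Scale $h_n$ | Domain $I$ | Constant $\kappa$ |
|---|---|---|---|---|---|
| (i) | $n^{1/3}$ | $m(x_n)$ | $n^{-1/3}$ | $\mathbf R$ | $1/f(0)$ |
| (ii) | $n^{(1-a)/2}$ | $m(0)$ | $x_n$ | $[-1,\infty)$ | $1/(cf(0))$ |

We seek the limit of $T_n=r_n(\hat m(x_n)-m_n)$. Let $\nu_n=nh_nf(0)$, so that $r_n^2/\nu_n=\kappa$.

*Step 1: the design.* For $t\in I$, let $\Lambda_n(t)$ be the number of observations in $[0,x_n+th_n]$ minus the number in $[0,x_n]$. For large $n$ the point $x_n+th_n$ lies in $[0,1]$, and it tends to zero. Thus $|\Lambda_n(t)|$ is binomial with mean $(|t|+o(1))\nu_n$. Since $\nu_n$ grows like a positive power of $n$, Bernstein's inequality and the Borel–Cantelli lemma give, almost surely,
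$$\Lambda_n(t)/\nu_n\to t\qquad\text{for all rational }t\in I.\tag{A.3}$$
We condition on the whole sequence $(X_i)_{i\ge1}$ and prove convergence for almost every realization. The unconditional statement then follows by bounded convergence. So we may treat the $X_i$ as distinct positive constants satisfying (A.3). The errors are then independent and centered, with variances $\sigma^2(X_i)$ and with $\mathbb E|\varepsilon_i|^{2+\delta}\le C$.

Let $k$ and $q$ be the numbers of observations in $[0,x_n]$ and $(x_n,1]$. Label the ordered regressors as
$$\xi_{1-k}<\dots<\xi_0\le x_n<\xi_1<\dots<\xi_q.$$
Let $y_i=m(\xi_i)-m_n+e_i$ be the corresponding responses minus $m_n$. As $\hat m$ is non-decreasing,
$$r_n\hat y_0\le T_n\le r_n\hat y_1.\tag{A.4}$$

Take $N=\lceil\nu_n\rceil$ in case (i) and $N=k=-\Lambda_n(-1)$ in case (ii). In both cases $N/\nu_n\to1$. If $t<s<t'$ with $t,t'\in I$ rational, then (A.3) gives $\Lambda_n(t)<\lceil Ns\rceil\le\Lambda_n(t')$ for large $n$. This says that $x_n+th_n<\xi_{\lceil Ns\rceil}\le x_n+t'h_n$. Therefore
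$$\xi_{\lceil Ns\rceil}=x_n+(s+o(1))h_n\qquad\text{for every }s\text{ in the interior of }I.\tag{A.5}$$

*Step 2: a fixed window.* Fix a positive integer $K$, and put $L=KN$ and $I_K=I\cap[-K,K]$. For large $n$, (A.3) gives $k,q\ge L$ in case (i), and $k=N\le L\le q$ in case (ii). So $\hat y^L$ is computed from exactly those $i$ for which $((i-1)/N,i/N]\subset I_K$. For large $n$ all the corresponding $\xi_i$ lie within $(K+1)h_n$ of $x_n$. This follows from (A.5) at $s=\pm K$, except at the left end in case (ii), where $\xi_i>0=x_n-h_n$.

Consider the rescaled polygon of cumulative sums,
$$Z_n(t)=r_n\int_0^ty_{\lceil Ns\rceil}\,ds=r_n\int_0^te_{\lceil Ns\rceil}\,ds+\int_0^tb_n(s)\,ds,\qquad t\in I_K,$$
where $b_n(s)=r_n\big(m(\xi_{\lceil Ns\rceil})-m_n\big)$. By (F1),
$$r_n\hat y_0^L=D^L_{I_K}(Z_n)(0),\qquad r_n\hat y^L_1=D^R_{I_K}(Z_n)(0).$$

The error variances in the window tend to $\sigma^2(0)$ uniformly, and $r_n^2/N\to\kappa$. Apply (F3) to the two independent sides of zero. The noise term of $Z_n$ converges in distribution in $C(I_K)$ to $\tau W$, where $\tau^2=\kappa\sigma^2(0)$.

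The functions $b_n$ converge boundedly on the interior of $I_K$ to
$$b(s)=\begin{cases}m'(0)\,s,&a<1/3,\\ c\,m'(0)(1+s),&a=1/3,\\ 0,&a>1/3.\end{cases}$$
The first two lines follow from (A.5) and the mean value theorem, since $r_nh_n$ equals $1$ and $c$ respectively. For the third, the Hölder condition gives $\sup|b_n|=O(n^{(1-a)/2-a\gamma})\to0$. Assumption 2.1 (iv) implies that condition with $\gamma=1$, which exceeds $(1-a)/(2a)$ when $a>1/3$.

It follows that $Z_n\xrightarrow{d}Z$ in $C(I_K)$, where
$$Z(t)=\tau W_t+\int_0^tb(s)\,ds,\qquad t\in I.$$
Since $W_t/t\to0$ at infinity, $Z(t)+t$ is almost surely bounded below on $I$, so Lemma A.1 applies. By its part (ii) and the continuous mapping theorem,
$$\big(r_n\hat y^L_0,\ r_n\hat y^L_1\big)\xrightarrow{d}(T_K,T_K),\qquad T_K=D^L_{I_K}(Z)(0).\tag{A.6}$$

*Step 3: removing the window.* By (A.4),
$$|T_n-r_n\hat y^L_0|\le r_n(\hat y^L_1-\hat y^L_0)+r_n\max_{j\in\{0,1\}}|\hat y_j-\hat y_j^L|.$$
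The first term on the right is $o_P(1)$ by (A.6). Proposition 2.1 bounds the second, so
$$\limsup_{n\to\infty}\Pr\big(|T_n-r_n\hat y_0^L|>2\lambda\big)\le\lim_{n\to\infty}\frac{64\bar\sigma^2r_n^2}{KN\lambda^2}=\frac{64\bar\sigma^2\kappa}{K\lambda^2}.$$
By Lemma A.1 (iii), $T_K\to D^L_I(Z)(0)$ almost surely as $K\to\infty$. Hence (F4) gives
$$T_n\xrightarrow{d}D^L_I(Z)(0).$$

It remains to write this limit in the stated form. In case (i), apply Lemma A.2 with $\beta=m'(0)/2$, for which $2(\tau^2\beta)^{1/3}=(4m'(0)\sigma^2(0)/f(0))^{1/3}$. In case (ii), the process $Z(t-1)-Z(-1)$, $t\ge0$, has the law of $\tau W_t+\tfrac12ct^2m'(0)\mathbf 1_{a=1/3}$, and the shift moves the point $0$ to $1$. $\blacksquare$

**Proof of Theorem 3.1.** The preceding proof uses the law of $X$ only to obtain (A.3) and to exclude ties and zeros. It therefore applies unchanged when some of the $n$ observations fall outside $[0,1]$ and are discarded. Applied to $(Y_i,X_i)$, it shows that $n^{1/3}(\hat m_+(cn^{-1/3})-m_+)$ converges to the first term of the stated limit, conditionally on the regressors.

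Applied to $(-Y_i,-X_i)$, it shows that $-n^{1/3}(\hat m_-(-cn^{-1/3})-m_-)$ converges conditionally to the same expression with $-$ in place of $+$ in the subscripts. The minorant is differentiable at the point in question by Lemma A.1 (i). Reflecting $t\mapsto-t$ therefore turns this expression into the second term, including its minus sign.

Given the regressors, the two statistics are independent. Their sum thus converges to the sum of independent copies of the two limits, and bounded convergence removes the conditioning. $\blacksquare$

## A.3 Additional technical results

**Lemma A.1.** *Let $I$ be $\mathbf R$ or $[-1,\infty)$, and let $I_K=I\cap[-K,K]$ for positive integers $K$. Let $Z=\tau W+B$, where $\tau\ge0$ and $B$ is convex and differentiable with $B(0)=0$. Suppose that $Z$ almost surely has an affine minorant on $I$. Then, almost surely:*

- *(i) the greatest convex minorants of $Z$ on $I$ and on every $I_K$ are differentiable at $0$;*
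- *(ii) if $z_n\to Z$ in $C(I_K)$, then $D^L_{I_K}(z_n)(0)$ and $D^R_{I_K}(z_n)(0)$ both tend to $D^L_{I_K}(Z)(0)$;*
- *(iii) $D^L_{I_K}(Z)(0)\to D^L_I(Z)(0)$ as $K\to\infty$.*

*Proof.* Let $G$ be any of the minorants in (i). If $\tau=0$, then $G=B$. If $\tau>0$, then $\liminf_{t\downarrow0}Z(t)/t=-\infty$, whereas $G$ has a finite right derivative at $0$. Since $G\le Z$, this forces $G(0)<Z(0)$. By continuity, the chord of $G$ over a small interval $[-r,r]$ lies below $Z$. Replacing $G$ by this chord on $[-r,r]$ gives a convex minorant that is at least $G$. So $G$ is affine on $[-r,r]$, which proves (i).

Now let convex functions $G_n$ converge to $G$ pointwise near $0$. For small $r>0$,
$$\frac{G_n(0)-G_n(-r)}r\le G_n'(0-)\le G_n'(0+)\le\frac{G_n(r)-G_n(0)}r.$$
Letting $n\to\infty$ and then $r\downarrow0$ shows that both derivatives tend to $G'(0)$. For (ii) and (iii) it therefore suffices to check that the minorants converge.

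For (ii), taking the greatest convex minorant preserves order and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm. For (iii), the minorants on $I_K$ decrease with $K$ and stay above the minorant on $I$. Their limit is convex and lies below $Z$ on $I$, so it equals the minorant on $I$. $\blacksquare$

**Lemma A.2.** *Let $\zeta=\operatorname*{arg\,max}_t\{W_t-t^2\}$. For $\tau\ge0$ and $\beta>0$,*
$$D^L_{\mathbf R}(\tau W_t+\beta t^2)(0)\overset{d}{=}2(\tau^2\beta)^{1/3}\zeta.$$

*Proof.* Both sides vanish if $\tau=0$. Otherwise, substitute $t=(\tau/\beta)^{2/3}s$. By Brownian scaling, the left side has the law of $(\tau^2\beta)^{1/3}\Delta$, where $\Delta=D^L_{\mathbf R}(W_s+s^2)(0)$.

For $u\in\mathbf R$, let $A_u$ minimize $W_s+s^2-us$. Complete the square and use the stationarity and symmetry of Brownian increments. This shows that $A_u$ is almost surely unique and has the law of $u/2-\zeta$.

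A line of slope $u$ supports the minorant of $W_s+s^2$ at $A_u$. Thus $A_u>0$ implies $\Delta\le u$, and $A_u<0$ implies $\Delta\ge u$. Consequently,
$$\Pr(2\zeta<u)\le\Pr(\Delta\le u),\qquad \Pr(\Delta<u)\le\Pr(2\zeta\le u).$$
The distribution functions of $\Delta$ and $2\zeta$ agree at all common continuity points, and hence everywhere. $\blacksquare$
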